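# Regularized Average-Reward $Q$-Learning Is Minimax Optimal Below the Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Roger, Bodmer, Qian and Riviere (2026) regularize average-reward $Q$-learning toward an $m$-step mixing policy. For bounded rewards, their analysis requires $\tilde O(mH_{\rm eff}^5/\varepsilon^2)$ sweeps in the worst case, where $H_{\rm eff}$ is an effective horizon. For the same algorithm under the same assumptions, we prove the bound
$$\tilde O\big(H_{\rm eff}^3\,\varepsilon^{-2}\,(1+\min\{H_{\rm eff},\varepsilon/\theta\})\big).$$
Here $\theta>0$ depends on the regularizer and equals the temperature for KL regularization. In the KL case we prove matching lower bounds: no estimator improves the cubic term, and no constant step size removes the last factor. Thus, when $\varepsilon\le\theta$, the last iterate is minimax optimal without variance reduction or averaging. We also replace $H_{\rm eff}$, which can be exponential in the initial error, by the mixing time of the regularized optimal policy times a factor linear in that error. The upper bounds extend to learning from a single trajectory.

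## 1 Introduction

Without a discount factor, the errors of $Q$-learning die out only as fast as the underlying chain mixes. Roger et al. (2026) showed that regularization toward one mixing policy makes the Bellman operator an $m$-step span contraction. They deduced that synchronous $Q$-learning reaches span error $\varepsilon$ after
$$\tilde O\big(mH_{\rm eff}^3\,\bar w^2/\varepsilon^2\big)\tag{1}$$
sweeps, where $\bar w$ bounds the sampling noise.

This bound loses in two ways. First, $\bar w$ can be of order $H_{\rm eff}$, which makes (1) quintic in the horizon. A quartic bound is left there as future work. Second, $H_{\rm eff}$ is set by the worst greedy policy in a ball around the solution, and it can be exponential in the radius of that ball. For unregularized unichain problems, Chen et al. (2026b) have since reached a cubic rate. Their method uses nested loops and variance reduction, and its time scale is a supremum over all policies.

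We therefore ask:

> *What is the exact sample complexity of unmodified regularized $Q$-learning, and whose mixing time governs it?*

Our contributions are:

- **Two exponential comparison lemmas.** The first derives contraction from the mixing of the regularized optimal policy alone. The second bounds the distance between the noisy and noiseless iterations, with no use of mixing.
- **Sharp finite-time guarantees.** Theorem 1 is never worse than (1), up to logarithms. Its worst case is at most quartic at every accuracy, and cubic when $\varepsilon\le\theta$. With restarts, the leading term no longer depends on the initialization.
- **Matching lower bounds.** For KL regularization, Theorem 3 determines the worst-case cost of constant-step $Q$-learning at every temperature, up to logarithms.

## 2 Background on Regularized Average-Reward MDPs

### 2.1 Regularized MDPs

Let $(\mathcal S,\mathcal A,p,r)$ be a finite MDP with deterministic rewards. Write $\mathcal X=\mathcal S\times\mathcal A$ and $(Pv)(x)=\sum_sp(s|x)v(s)$. The span is $\|f\|_{\rm sp}=\max f-\min f$, and the action span is $\|Q\|_{\rm asp}=\max_s\|Q_s\|_{\rm sp}$, where $Q_s=Q(s,\cdot)$. Given a temperature $\tau>0$ and regularizers $\Omega_s$, set
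$$V_Q(s)=\Omega^*(Q)(s)=\max_{\pi\in\Delta(\mathcal A)}\{\langle\pi,Q_s\rangle-\tau\Omega_s(\pi)\},\qquad \mathcal TQ=r+PV_Q .$$
The maximizer is the greedy policy $\pi_Q(\cdot|s)$. The map $Q\mapsto V_Q$ is monotone and commutes with adding constants, so it is nonexpansive in sup norm and in span. *KL regularization* means $\Omega_s=\mathrm{KL}(\cdot\|\mu_s)$, for which $V_Q(s)=\tau\log\sum_a\mu(a|s)e^{Q(s,a)/\tau}$.

A policy $\pi$ has kernel $K_\pi(s',a'|s,a)=p(s'|s,a)\pi(a'|s')$. The Dobrushin coefficient $\operatorname{dob}(K)$ is the largest total-variation distance between two rows of $K$. It is the operator seminorm of $K$ for the span, so it is convex and submultiplicative.

### 2.2 Assumptions and known facts

We work throughout under the hypotheses of Roger et al. (2026).

**Assumption 1.** There are a full-support policy $\mu$, a full-support $\nu\in\Delta(\mathcal S)$, $m\ge1$ and $\beta_m>0$ such that $\sum_{a'}K_\mu^m(s',a'|x)\ge\beta_m\nu(s')$ for all $x,s'$.

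**Assumption 2.** Each $\Omega_s$ is closed, proper, $\sigma$-strongly convex for $\|\cdot\|_1$, and finite at $\mu_s$. For every finite $R$,
$$\gamma_\Omega(R):=\inf\{\pi_Q(a|s)/\mu(a|s):(s,a)\in\mathcal X,\ \|Q\|_{\rm asp}\le R\}>0 .$$

We use three of their results (Appendices E and G of that paper).

- **(F1)** The equation $\mathcal TQ^*=Q^*+\rho^*\mathbf 1$ has a solution, with $Q^*$ unique up to a constant.
- **(F2)** If $Q$ and $Q'$ have action span at most $R$, then $\mathcal TQ-\mathcal TQ'=K_\pi(Q-Q')$ for some $\pi\ge\gamma_\Omega(R)\mu$.
- **(F3)** If $\pi_1,\dots,\pi_m\ge\gamma\mu$, then $\operatorname{dob}(K_{\pi_1}\cdots K_{\pi_m})\le1-\beta_m\gamma^{m-1}$.

From now on $Q^*$ denotes the *regularized* solution, $h=V_{Q^*}$ and $\pi^*=\pi_{Q^*}$. Fix $e_0>0$ with $\|Q_0-Q^*\|_{\rm sp}\le e_0$. The constants in (1) are
$$\bar\gamma=\gamma_\Omega(\|Q^*\|_{\rm asp}+2e_0),\quad\tilde\beta=\beta_m\bar\gamma^{m-1},\quad H_{\rm eff}=m/\tilde\beta,\quad\bar w=\|Q^*\|_{\rm sp}+2e_0+\|\Omega^*(0)\|_{\rm sp}.$$

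### 2.3 The learning recursion

For a step size $\alpha\in(0,1]$ and a batch size $B\ge1$, consider
$$Q_{t+1}(x)=(1-\alpha)Q_t(x)+\alpha\Big(r(x)+\frac1B\sum_{l=1}^BV_{Q_t}\big(s'_{t,l}(x)\big)\Big).\tag{2}$$
Given the past $\mathcal F_t$, the $B$ successors of each pair $x$ are i.i.d. with law $p(\cdot|x)$. Dependence across pairs is allowed.

Synchronous $Q$-learning is the case $B=1$, and the epoch algorithm of Section 4.2 is the case $\alpha=1$. We omit the usual centering step, which only adds constants to the iterates. The noiseless iterates are $\bar Q_t=F^tQ_0$, where $F=(1-\alpha)I+\alpha\mathcal T$.

## 3 Exponential Comparison

We compare increments of the regularized value with a log-sum-exp under a single greedy policy. Proofs are in Appendix A.

### 3.1 The entropic scale

**Definition 1 (Entropic scale).** A number $\theta>0$ is an *entropic scale* if
$$V_{Q+u}(s)-V_Q(s)\le\theta\log\sum_a\pi_Q(a|s)\,e^{u(s,a)/\theta}\tag{3}$$
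for all $s$, all $u\in\mathbb R^{\mathcal X}$, and all $Q$ with $\|Q-Q^*\|_{\rm sp}\le e_0$.

An entropic scale always exists under our assumptions, and $\theta=\tau$ works for KL regularization (Section 5). Fix one, and define
$$H_*=\min_{n\ge1}\frac n{1-\operatorname{dob}(K_{\pi^*}^n)},\qquad H=\min\Big\{H_{\rm eff},\,H_*\Big(1+\frac{e_0}\theta\Big)\Big\},$$
$$w=\|h\|_{\rm sp}+e_0,\qquad G=\|r\|_{\rm sp}+\|\Omega^*(0)\|_{\rm sp}.$$
Up to universal constants, $H_*$ is the mixing time of $K_{\pi^*}$. By (F3), $H_*\le H_{\rm eff}$. Our results remain valid if $H,w,G$ are replaced by upper bounds.

### 3.2 Contraction and tracking

**Lemma 1 (Contraction from one policy).** Let $M=(1-\alpha)I+\alpha K_{\pi^*}$.

(i) If $R=\|Q-Q^*\|_{\rm sp}\le e_0$, then for every $n\ge1$,
$$\|F^nQ-Q^*\|_{\rm sp}\le\Big(1-\frac{1-\operatorname{dob}(M^n)}{1+R/\theta}\Big)R .$$

(ii) For every $T$, $\ \|\bar Q_T-Q^*\|_{\rm sp}\le e_0\exp\big(1-\alpha T/(10H)\big)$.

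For KL regularization with $\alpha=1$ and $n=m$, part (i) and (F3) give contraction strength
$$\frac{\beta_m\gamma_\Omega(\|Q^*\|_{\rm asp})^{m-1}}{1+R/\tau}.$$
The mixing lemma of Roger et al. gives $\beta_m\gamma_\Omega(\|Q^*\|_{\rm asp}+R)^{m-1}$, which decays like $e^{-(m-1)R/\tau}$. The linear loss that remains is necessary (Remark A.1).

**Lemma 2 (Tracking).** Let $T\ge1$, $\delta\in(0,1)$, $L=\alpha T$ and $\iota=\log(2|\mathcal X|T/\delta)$. For $\lambda>0$, set
$$\Delta=\frac{72\lambda\alpha}{B}\,w(w+LG)+\frac{\iota+\mathbb 1\{\lambda\theta<1\}\,L\log|\mathcal A|}{\lambda}.$$
If $\Delta\le w$, then $\max_{t\le T}\|Q_t-\bar Q_t\|_\infty\le\Delta$ with probability at least $1-\delta$.

The quantity $w(w+LG)$ plays the role of a total variance over $L$ steps. The term $L\log|\mathcal A|$ accounts for maximization bias, and it disappears once $\lambda\ge1/\theta$.

## 4 Algorithms and Finite-Time Analysis

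The notation $\tilde O$ hides universal constants and logarithmic factors. Proofs are in Appendix B.

### 4.1 Synchronous $\Omega$-Regularized $Q$-Learning

**Theorem 1 (Main theorem).** Let $\varepsilon\in(0,e_0]$ and $\delta\in(0,1)$, and let $L$ and $\iota$ be as in Lemma 2. Suppose that
$$L\ge10H\log\frac{6e_0}\varepsilon,\qquad\frac B\alpha\ge4608\,\frac{w(w+LG)}{\varepsilon^2}\Big(\iota+\min\Big\{L\log|\mathcal A|,\frac\varepsilon\theta\Big\}\Big).\tag{4}$$
Then, with probability at least $1-\delta$, the iterates $Q_0,\dots,Q_T$ stay within span distance $2e_0$ of $Q^*$, and $\|Q_T-Q^*\|_{\rm sp}\le\varepsilon$.

In particular, synchronous $Q$-learning with a suitable constant step size uses $\tilde O(|\mathcal S||\mathcal A|\,N(\varepsilon))$ transitions, where
$$N(\varepsilon)=\frac{Hw(w+HG)}{\varepsilon^2}\Big(1+\min\Big\{H,\frac\varepsilon\theta\Big\}\Big).$$

**Comparison with (1).** We have $\|h\|_{\rm sp}\le\|Q^*\|_{\rm sp}+\|\Omega^*(0)\|_{\rm sp}$ and $r=Q^*+\rho^*\mathbf 1-Ph$. Hence $w\le\bar w$ and $G\le2\bar w$, and $N(\varepsilon)\le6H_{\rm eff}^3\bar w^2/\varepsilon^2$ on every instance.

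For the worst case, take rewards in $[0,1]$, $\Omega^*(0)=0$, $Q_0=0$ and $e_0=\|Q^*\|_{\rm sp}$. Then $G\le1$ and $w\le2e_0$. Also $\|\mathcal T^m0\|_{\rm sp}\le m$, while (F2) and (F3) give $\|\mathcal T^m0-Q^*\|_{\rm sp}\le(1-\tilde\beta)e_0$. Therefore $e_0\le H_{\rm eff}$, and the sweep counts compare as follows.

| Accuracy | Roger et al. (2026) | Theorem 1 |
|---|---|---|
| $\varepsilon\le\theta$ | $mH_{\rm eff}^5/\varepsilon^2$ | $H_{\rm eff}^3/\varepsilon^2$ |
| $\theta\le\varepsilon\le\theta H_{\rm eff}$ | $mH_{\rm eff}^5/\varepsilon^2$ | $H_{\rm eff}^3/(\theta\varepsilon)$ |
| $\varepsilon\ge\theta H_{\rm eff}$ | $mH_{\rm eff}^5/\varepsilon^2$ | $H_{\rm eff}^4/\varepsilon^2$ |

Changing the step size logarithmically many times removes the initialization from the leading term.

**Corollary 1 (Restarts).** Let $\varepsilon<\min\{\theta,e_0\}$ and $w_\varepsilon=\|h\|_{\rm sp}+\varepsilon$. With deterministic piecewise constant step sizes, synchronous $Q$-learning reaches span error $\varepsilon$ with probability at least $1-\delta$ after
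$$\tilde O\Big(\frac{H_*w_\varepsilon(w_\varepsilon+H_*G)}{\varepsilon^2}+\frac{H_*w(w+HG)}{\theta^2}\Big)$$
sweeps.

### 4.2 Epoch $\Omega$-Regularized $Q$-Learning

The epoch algorithm of Roger et al. follows one trajectory. In epoch $t$ it acts with $\pi_{Q_t}$, or alternatively with $\mu$, until every pair has been visited $B$ times. It then applies (2) with $\alpha=1$ to the first $B$ successors of each pair.

Let $q=\bar\gamma\tilde\beta\min_{s,a}\nu(s)\mu(a|s)$. Let $t_\mu$ be the mixing time of $K_\mu$, and $d_{\min}$ its smallest stationary probability.

**Theorem 2 (Single trajectory).** Let $\varepsilon\in(0,e_0]$. For suitable $B$ and $T$, the epoch algorithm reaches span error $\varepsilon$ with probability at least $1-\delta$ within

- $\tilde O(mN(\varepsilon)/q)$ transitions when it acts greedily;
- $\tilde O\big((N(\varepsilon)+Ht_\mu)/d_{\min}\big)$ transitions when it acts with $\mu$.

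The earlier bound for greedy behavior is $\tilde O\big(mH_{\rm eff}^3\bar w^2/(q\varepsilon^2)\big)$.

### 4.3 Lower Bounds

Fix $|\mathcal S|\ge3$, $|\mathcal A|\ge2$, and KL regularization at any temperature $\tau>0$. For $\mathsf H\ge8$ and $1\le W\le\mathsf H$, let $\mathcal C(\mathsf H,W)$ be the class of instances $(p,r,\mu)$ such that:

- rewards lie in $[0,1]$;
- Assumption 1 holds with $m=1$ and $\beta_1=1/\mathsf H$;
- $\|Q^*\|_{\rm sp}\le2W$.

On this class $H_{\rm eff}=\mathsf H$. With $Q_0=0$, Theorem 1 gives $\tilde O\big(\mathsf H^2W\varepsilon^{-2}(1+\min\{\mathsf H,\varepsilon/\tau\})\big)$ sweeps.

**Theorem 3 (Lower bounds).** There is a universal $c>0$ with the following properties.

(i) Let $\varepsilon\le cW$. Suppose an estimator based on $T$ synchronous sweeps has span error at most $\varepsilon$ with probability at least $3/4$ on every instance of $\mathcal C(\mathsf H,W)$. Then $T\ge c\,\mathsf H^2W/\varepsilon^2$.

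(ii) Let $\varepsilon\le c\mathsf H$. Suppose $T$ sweeps of synchronous $Q$-learning from $Q_0=0$, with a constant step size $\alpha\in(0,1]$, give span error at most $\varepsilon$ with probability at least $1-\varepsilon/\mathsf H$ on every instance of $\mathcal C(\mathsf H,\mathsf H)$. Then
$$T\ge c\,\frac{\mathsf H^3}{\varepsilon^2}\Big(1+\min\Big\{\mathsf H,\frac\varepsilon\tau\Big\}\Big).$$

By (i), the algorithm is minimax optimal up to logarithms when $\varepsilon\le\tau$, in both the horizon and the span. By (ii), all three rows of the table above are tight for it.

## 5 Instances

Let $\mu_{\min}=\min_{s,a}\mu(a|s)$. Proofs are in Appendix C.

**Proposition 1 (Entropic scales).** The following values satisfy Definition 1.

| Regularizer | $\theta$ |
|---|---|
| $\mathrm{KL}(\cdot\Vert\mu_s)$ | $\tau$ |
| Amari divergence to $\mu_s$ of index $\xi\le1$ (Hellinger: $\xi=\frac12$; forward KL: $\xi=0$) | $\tau\mu_{\min}^{1-\xi}$ |
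| $\epsilon$-floored version of either (Roger et al., 2026) | unchanged |
| any regularizer satisfying Assumption 2 | $\tau\sigma\bar\gamma\mu_{\min}$ |

The gap between $H$ and $H_{\rm eff}$ is widest at low temperature.

**Proposition 2 (Low temperature).** Fix an MDP and $\mu$, with $|\mathcal A|\ge2$ and $m\ge2$. Use KL regularization, $Q_0=0$ and $e_0=\|Q^*\|_{\rm sp}$. Suppose that the unregularized solution is unique up to a constant and has a unique greedy policy, whose chain is unichain and aperiodic. Then, as $\tau\to0$,
$$H_*=O(1),\qquad H=O(1/\tau),\qquad H_{\rm eff}\ge e^{c/\tau},$$
with constants depending on the instance and $c>0$.

On such instances, for $\varepsilon<\tau$, Corollary 1 gives $\tilde O(\varepsilon^{-2}+\tau^{-3})$ sweeps. The bound (1) is exponential in $1/\tau$.

## 6 Related Work

The table lists synchronous sweep counts without logarithms, for rewards in $[0,1]$. The last three rows take $Q_0=0$, $\Omega^*(0)=0$ and $W=\|Q^*\|_{\rm sp}$.

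| Paper | Target and assumptions | Sweeps |
|---|---|---|
| Zhang et al. (2021) | unregularized; $J$-step contraction with factor $\varrho$ | $J^3(1-\varrho)^{-5}\varepsilon^{-2}$ |
| Chen et al. (2026a) | unregularized; uniform hitting time $K$ | $2^{6K}\varepsilon^{-2}$ |
| Chen et al. (2026b) | unregularized; unichain | $t_{\rm avg}^4\varepsilon^{-2}$ |
| Chen et al. (2026b), variance-reduced | unregularized; unichain | $t_{\rm avg}^3\varepsilon^{-2}$ |
| Roger et al. (2026) | regularized; Assumptions 1–2 | $mH_{\rm eff}^3W^2\varepsilon^{-2}$ |
| **Theorem 1** | regularized; Assumptions 1–2 | $HW(H+W)(1+\min\{H,\varepsilon/\theta\})\varepsilon^{-2}$ |
| **Corollary 1**, leading term | regularized; Assumptions 1–2 | $H_*W(H_*+W)\varepsilon^{-2}$ |

**Average-reward $Q$-learning.** The closest later work is Chen et al. (2026b), who also prove a cubic minimax lower bound and single-trajectory guarantees. Their $t_{\rm avg}$ is a supremum of averaging times over all policies. It need not be finite under Assumption 1, which allows multichain policies. Our cubic rate concerns the regularized target, needs no change to the basic recursion, and involves only one policy in its leading term. Theorem 3(i) is a span-dependent, regularized counterpart of their lower bound. Kar et al. (2026) and Zurek and Chen (2026) study policy suboptimality, which is a different criterion.

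**Maximization bias and regularization.** Li et al. (2024) proved that discounted $Q$-learning is quartic in the horizon. Our instance for Theorem 3(ii) borrows their use of duplicated actions. Cubic rates in discounted problems have been obtained through variance reduction (Wainwright, 2019), through iterate averaging, including for entropy-regularized updates (Li et al., 2023), and through KL penalties toward the previous policy (Kozuno et al., 2022). Liu (2026) gives temperature-dependent sample complexities for KL-regularized policy learning and analyzes the plug-in estimator. That soft maxima reduce overestimation was observed by Fox et al. (2016) and Song et al. (2019), and smoothness is used for planning by Grill et al. (2019). Theorems 1 and 3 quantify this effect sharply for the last iterate.

**Proof techniques.** Exponential changes of variables are classical in KL control (Todorov, 2007). With stochastic transitions they yield an inequality, which Lemma 1 pairs with the tangent bound from convexity. The quadratic change of variables in Lemma 2 is a form of the total-variance argument of Azar et al. (2013); see Zurek and Chen (2024) for its span-based version. The comparison with a noiseless flow and the binomial expansion of lazy kernels follow Roger et al. (2026).

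## 7 Discussion and Limitations

Our guarantees concern the regularized fixed point, and we do not improve the known bounds on regularization bias. The mixing time $H_*$ can itself be large, and tuning the step size requires bounds on $H$, $w$, $G$ and $\theta$. The lower bounds are for KL regularization and synchronous sampling, and Theorem 3(ii) covers only constant step sizes from zero initialization. We do not know whether the second term of Corollary 1 is optimal. Planning and fully asynchronous updates are not treated.

## Appendix A. Proofs for Section 3

Replacing $r$ by $r-\rho^*$ shifts $Q_t$ and $\bar Q_t$ by the same constant. In this appendix we therefore assume $Q^*=r+Ph$. By nonexpansiveness, $\|\bar Q_t-Q^*\|_{\rm sp}$ is nonincreasing.

Testing the maximum that defines $V_{Q+u}$ at $\pi_Q$ gives
$$V_{Q+u}(s)-V_Q(s)\ge\langle\pi_Q(\cdot|s),u_s\rangle.\tag{A.1}$$
For $\|Q-Q^*\|_{\rm sp}\le e_0$ and any $u$, we then have
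$$e^{\lambda(V_{Q+u}(s)-V_Q(s))}\le\begin{cases}\sum_a\pi_Q(a|s)\,e^{\lambda u(s,a)}&\text{if }\lambda<0\text{ or }\lambda\ge1/\theta,\\[2pt] \sum_ae^{\lambda u(s,a)}&\text{if }\lambda>0.\end{cases}\tag{A.2}$$
The first line follows from Jensen's inequality, combined with (A.1) when $\lambda<0$ and with (3) when $\lambda\ge1/\theta$. The second follows from $V_{Q+u}(s)-V_Q(s)\le\max_au(s,a)$.

### A.1 Proof of Lemma 1

*(i)* Let $u_k=F^kQ-Q^*$, with $Q$ shifted so that $0\le u_0\le R$. Then
$$u_{k+1}=(1-\alpha)u_k+\alpha P(V_{Q^*+u_k}-V_{Q^*}).$$
By (A.1), $u_{k+1}\ge Mu_k$. By Jensen's inequality and (3), $e^{u_{k+1}/\theta}\le Me^{u_k/\theta}$. Iterating gives
$$M^nu_0\le u_n\le\theta\log\big(M^ne^{u_0/\theta}\big).$$

Fix $x,y\in\mathcal X$ and let $\omega(z)=\min\{M^n(z|x),M^n(z|y)\}$. Its total mass is at least $1-\operatorname{dob}(M^n)$. Since $u_0\ge0$,
$$u_n(y)\ge\sum_z\omega(z)u_0(z).$$
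Since $u_0\le R$ and $\log v\le v-1$,
$$u_n(x)\le R+\theta\log\big(M^ne^{(u_0-R)/\theta}\big)(x)\le R-\theta\sum_z\omega(z)\big(1-e^{(u_0(z)-R)/\theta}\big).$$
The function $v\mapsto v+\theta(1-e^{(v-R)/\theta})$ is nondecreasing on $[0,R]$. It is therefore at least $\theta(1-e^{-R/\theta})\ge R/(1+R/\theta)$ there. Subtracting the last two displays gives
$$u_n(x)-u_n(y)\le R-\big(1-\operatorname{dob}(M^n)\big)\frac R{1+R/\theta}.$$

*(ii)* Let $(K_t)$ be stochastic matrices such that every product of $n_0$ of them has coefficient at most $1-b$, and put $H'=n_0/b\ge1$. Expand the product below according to which factors contribute $K_t$. With $Z\sim\mathrm{Bin}(n,\alpha)$,
$$\operatorname{dob}\Big(\prod_{t<n}\big((1-\alpha)I+\alpha K_t\big)\Big)\le\mathbb E(1-b)^{\lfloor Z/n_0\rfloor}\le\mathbb E\,e^{1-Z/H'}\le e^{1-\alpha n/(2H')}.\tag{A.3}$$
The last step uses $1-e^{-1/H'}\ge1/(2H')$.

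By (F2), $\bar Q_{t+1}-Q^*=((1-\alpha)I+\alpha K_{\pi_t})(\bar Q_t-Q^*)$ with $\pi_t\ge\bar\gamma\mu$. By (F3), (A.3) applies with $H'=H_{\rm eff}$. This proves the claim when $H=H_{\rm eff}$.

In the other case, apply (A.3) with $K_t=K_{\pi^*}$, $H'=H_*$ and $n=\lceil4H_*/\alpha\rceil\le5H_*/\alpha$. It gives $\operatorname{dob}(M^n)\le1/2$. By (i), each block of $n$ updates multiplies the error by at most $\exp\big(-1/(2(1+e_0/\theta))\big)$. There are at least $\alpha T/(5H_*)-1$ complete blocks, and the claim follows. ∎

**Remark A.1 (The factor $R/\theta$ is necessary).** Use KL regularization, two states and $r=0$, so that $Q^*=0$ and $\pi^*=\mu$. Let $R\ge\tau$ and $0<b\le1/2$. At state $0$, an action of $\mu$-probability $b$ leads to state $1$, and the other action stays. At state $1$, both actions lead to state $0$ with probability $b\tau/R$.

From any pair, the state two steps later is $1$ with probability at least $b$, so $H_*\le2/b$. Run $Q$-iteration from $Q_0=R\,\mathbb 1\{s=0\}$. In each update the value of state $0$ falls by at most $-\tau\log(1-b)\le2b\tau$, and the value of state $1$ rises by at most $b\tau$. Halving the error thus takes at least $R/(6b\tau)\ge H_*R/(12\tau)$ updates.

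### A.2 Proof of Lemma 2

**Normalization.** Choose the constant in $Q^*$ so that $\min h=w$. Shift $Q_0$ so that $0\le Q_0-Q^*\le e_0$, which leaves $Q_t-\bar Q_t$ unchanged. Put
$$Y_t=Q_t-r,\qquad\bar Y_t=\bar Q_t-r,\qquad V_t=V_{Q_t},\qquad\bar V_t=V_{\bar Q_t}.$$
By monotonicity, $0\le\bar Q_t-Q^*\le e_0$. Hence $\bar Y_t$ and $\bar V_t$ take values in $[w,2w]$.

Let $E_t$ be the event that $\|Q_k-\bar Q_k\|_\infty\le\Delta$ for all $k<t$. Then $E_{t+1}\in\mathcal F_t$, and on $E_{t+1}$ both $Y_t$ and $V_t$ take values in $[0,3w]$.

At a minimizer $s_0$ of $h$, we have $h(s_0)=V_{r+Ph}(s_0)\ge V_r(s_0)+h(s_0)$. So $\min V_r\le0$. Since $\|V_r\|_{\rm sp}\le G$,
$$\langle\pi,r_s\rangle-\tau\Omega_s(\pi)\le G\qquad\text{for all }s\text{ and }\pi.\tag{A.4}$$

Let $\kappa=8\lambda\alpha/B$. The hypothesis $\Delta\le w$ gives $\kappa\le1/(9w)$ and $\lambda\ge\iota/w$. Together these give $\alpha/B\le1/(72\iota)\le1/2$. Fix a sign $\varsigma\in\{-1,1\}$ and define
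$$\varphi(y)=y+\varsigma\kappa y^2,\qquad\psi(y)=\varsigma\varphi(y)=\varsigma y+\kappa y^2 .$$
The function $\psi$ is convex, and it is $2$-Lipschitz on $[0,3w]$. Both functions act on vectors entrywise.

**Step 1: $\varphi$ nearly commutes with the regularized maximum.** We claim that on $E_{t+1}$,
$$\psi(V_t)\le\varsigma V_{r+\varphi(Y_t)}+6\kappa wG.\tag{A.5}$$
Fix $s$ and let $v=V_t(s)$. For $\pi\in\operatorname{dom}\Omega_s$, write $g=\langle\pi,r_s\rangle-\tau\Omega_s(\pi)$ and $y=\langle\pi,Y_t(s,\cdot)\rangle$. Then $g\le v-y$, and $g\le G$ by (A.4). Moreover $0\le\kappa(v+y)\le6\kappa w<1$.

If $\varsigma=1$, take $\pi$ greedy for $r+Y_t$, so that $g=v-y$. Since $\varphi$ is convex,
$$V_{r+\varphi(Y_t)}(s)\ge g+\varphi(y)=\varphi(v)-\kappa(v+y)g\ge\varphi(v)-6\kappa wG .$$
If $\varsigma=-1$, take $\pi$ greedy for $r+\varphi(Y_t)$. Since $\varphi$ is concave,
$$V_{r+\varphi(Y_t)}(s)-\varphi(v)\le g+\varphi(y)-\varphi(v)=g-(v-y)\big(1-\kappa(v+y)\big)\le\kappa(v+y)g\le6\kappa wG .$$
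This proves (A.5).

**Step 2: the curvature of $\psi$ absorbs the noise.** We claim that on $E_{t+1}$,
$$\mathbb E\big[e^{\lambda\psi(Y_{t+1}(x))}\,\big|\,\mathcal F_t\big]\le\exp\Big(\lambda(1-\alpha)\psi(Y_t(x))+\lambda\alpha\,\big(P\psi(V_t)\big)(x)\Big).\tag{A.6}$$
Condition on $\mathcal F_t$. The variables $v_l=V_t(s'_{t,l}(x))$ are i.i.d., with mean $\bar v$ and variance $\Sigma$. For $0\le l\le B$, set
$$y_l=(1-\alpha)Y_t(x)+\frac\alpha B\Big(\sum_{j\le l}v_j+(B-l)\bar v\Big).$$
This is a martingale with values in $[0,3w]$, and $y_B=Y_{t+1}(x)$.

Let $d_l=\psi(y_l)-\psi(y_{l-1})$. Given $v_1,\dots,v_{l-1}$, the variable $d_l$ has mean $\kappa(\alpha/B)^2\Sigma$ and second moment at most $4(\alpha/B)^2\Sigma$. Also $\lambda|d_l|\le6w\lambda\alpha/B\le1$. Applying $e^z\le1+z+z^2$ for $l=B,\dots,1$ in turn gives
$$\log\mathbb E\,e^{\lambda(\psi(y_B)-\psi(y_0))}\le\lambda\alpha\Sigma\,(\kappa+4\lambda)\frac\alpha B\le\lambda\alpha\kappa\Sigma .$$
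The last step uses $\alpha/B\le1/2$ and $4\lambda\alpha/B=\kappa/2$.

On the other hand, $\psi(\bar v)=(P\psi(V_t))(x)-\kappa\Sigma$. By convexity,
$$\psi(y_0)\le(1-\alpha)\psi(Y_t(x))+\alpha\big(P\psi(V_t)\big)(x)-\alpha\kappa\Sigma .$$
The two variance terms cancel, which proves (A.6).

**Step 3: recursion on exponential moments.** Define
$$U_t=e^{\varsigma\lambda(\varphi(Y_t)-\bar Y_t)},\qquad\tilde U_t=e^{\varsigma\lambda(V_{r+\varphi(Y_t)}-\bar V_t)},\qquad\Gamma_t=\max_x\mathbb E[\mathbb 1_{E_t}U_t(x)].$$
Let $A=|\mathcal A|$ if $\lambda\theta<1$, and $A=1$ otherwise. Apply (A.2) with exponent $\varsigma\lambda$, at the deterministic point $\bar Q_t$, with $u=\varphi(Y_t)-\bar Y_t$. This gives
$$\mathbb E[\mathbb 1_{E_t}\tilde U_t(s)]\le A\Gamma_t\qquad\text{for every }s.$$

We have $\bar Y_{t+1}=(1-\alpha)\bar Y_t+\alpha P\bar V_t$ and $E_{t+1}\subseteq E_t$. By (A.6) and (A.5), followed by Hölder's inequality,
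$$\mathbb E[\mathbb 1_{E_{t+1}}U_{t+1}(x)]\le e^{6\lambda\alpha\kappa wG}\,\mathbb E\Big[\mathbb 1_{E_t}\,U_t(x)^{1-\alpha}\prod_s\tilde U_t(s)^{\alpha p(s|x)}\Big]\le e^{6\lambda\alpha\kappa wG}A^\alpha\,\Gamma_t .$$
Since $Y_0=\bar Y_0$, we have $\Gamma_0\le e^{4\lambda\kappa w^2}$. So for $t\le T$,
$$\log\Gamma_t\le9\lambda\kappa w(w+LG)+L\log A=\lambda\Delta-\iota .$$

Finally, $U_t\ge e^{\varsigma\lambda(Q_t-\bar Q_t)}$. By Markov's inequality,
$$\mathbb P\big(E_t\cap\{\varsigma(Q_t-\bar Q_t)(x)>\Delta\}\big)\le e^{-\iota}.$$
If the conclusion of the lemma fails, one of these events occurs at the first time of failure. There are $2|\mathcal X|T$ choices of $(\varsigma,x,t)$, so their total probability is at most $\delta$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

Apply Lemma 2 with
$$\lambda=\frac8\varepsilon\Big(\iota+\min\Big\{L\log|\mathcal A|,\frac\varepsilon\theta\Big\}\Big).$$
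If the minimum equals $\varepsilon/\theta$, then $\lambda\theta\ge1$ and the indicator in $\Delta$ vanishes. In either case the second term of $\Delta$ is at most $\varepsilon/8$. By (4), so is the first. Thus $\Delta\le\varepsilon/4\le w$.

With probability at least $1-\delta$, we get $\|Q_t-\bar Q_t\|_{\rm sp}\le\varepsilon/2$ for all $t\le T$. The noiseless iterates stay within $e_0$ of $Q^*$, and Lemma 1(ii) gives $\|\bar Q_T-Q^*\|_{\rm sp}\le\varepsilon/2$. The triangle inequality gives both conclusions.

For $B=1$, take $L=10H\log(6e_0/\varepsilon)$ and $\alpha=L/T$. The right side of the second condition in (4) depends on $T$ only through $\iota$. It is therefore met by some $T=\tilde O(N(\varepsilon))$, and it forces $\alpha\le1$. ∎

### B.2 Proof of Corollary 1

Let $K=\lceil\log_2(e_0/\varepsilon)\rceil$ and $R_k=2^{-k}e_0$. In stage $k<K$, apply Theorem 1 conditionally on the past, with initial radius $R_k$, accuracy $R_k/2$ and failure probability $\delta/K$. The scale $\theta$ remains valid on the smaller ball. The stage constants satisfy
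$$w_k=\|h\|_{\rm sp}+R_k\le w,\qquad H_k\le\min\{H,\,H_*(1+R_k/\theta)\}.$$
The stage uses $\tilde O\big(H_kw_k(w_k+H_kG)R_k^{-2}(1+R_k/\theta)\big)$ sweeps.

If $R_k\ge\theta$, then $H_k(1+R_k/\theta)/R_k^2\le4H_*/\theta^2$, which gives the second term of the corollary. If $R_k<\theta$, then $H_k\le2H_*$, and $R_k>\varepsilon$ implies $w_k/R_k\le w_\varepsilon/\varepsilon$. This gives the first term. Summing over the $K$ stages completes the proof. ∎

### B.3 Proof of Theorem 2

Under Assumption 1, every full-support policy has an irreducible kernel, so every epoch ends almost surely. By the strong Markov property, the retained successors of a pair $x$ are i.i.d. with law $p(\cdot|x)$ given the earlier epochs.

Apply Theorem 1 with failure probability $\delta/2$, $\alpha=1$, $T=\lceil10H\log(6e_0/\varepsilon)\rceil$, and the least $B$ allowed by (4). Then $BT=\tilde O(N(\varepsilon))$. It remains to bound the epoch lengths. Let $\delta'=\delta/(2T)$.

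For greedy behavior, Roger et al. (2026, Appendix H.3) prove the following. If $\|Q_t-Q^*\|_{\rm sp}\le2e_0$, then with conditional probability at least $1-\delta'$, epoch $t$ lasts at most
$$m\Big\lceil\big(\sqrt B+\sqrt{\log(|\mathcal X|/\delta')}\big)^2/q\Big\rceil+1$$
transitions.

For behavior $\mu$, Li et al. (2022, Lemma 8) prove the following, with a universal constant $C$. From any start, a run of $n\ge Ct_\mu d_{\min}^{-1}\log(4|\mathcal X|/\delta')$ steps visits every pair at least $nd_{\min}/2$ times with probability at least $1-\delta'$. An epoch thus lasts $\tilde O((B+t_\mu)/d_{\min})$ transitions.

A union bound over the $T$ epochs concludes in both cases. ∎

### B.4 Proof of Theorem 3(i)

Let $\beta=1/\mathsf H$, $k=1/(2W)$ and $\varepsilon\le W/48$. Two states $+$ and $-$ have rewards $1$ and $0$. All other states have reward $1/2$ and are called neutral. Let
$$p=(1-\beta)p_\zeta+\beta\,\mathrm{Unif}(\mathcal S),$$
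where $p_\zeta$ is defined as follows.

- Neutral states are absorbing.
- Under action $a_1$, the moves $+\to-$ and $-\to+$ have probabilities $k(1-\zeta)$ and $k(1+\zeta)$.
- Under every other action, both moves have probability $k$.
- The remaining probability is a self-loop.

We compare $\zeta=0$ with $\zeta=24\varepsilon/\mathsf H\le1/2$.

First take the degenerate reference $\mu=\delta_{a_1}$. Then $h=Q^*(\cdot,a_1)$, and we may normalize it by $h=r-\frac12+(1-\beta)P_\zeta h$, where $P_\zeta$ is the kernel $p_\zeta(\cdot|\cdot,a_1)$. So $h$ vanishes on neutral states. The difference $d=h(+)-h(-)$ and the sum $S=h(+)+h(-)$ satisfy
$$d=1+(1-\beta)(1-1/W)\,d,\qquad S=(1-\beta)(S+\zeta d/W).$$
Hence $d\in[W/2,W]$ does not depend on $\zeta$, and $S=(\mathsf H-1)\zeta d/W\le d/2$.

It follows that $\|h\|_{\rm sp}=d$ and $\|Q^*\|_{\rm sp}\le1+(1-\beta)W<2W$. The two solutions are at span distance at least $S/2\ge\mathsf H\zeta/8=3\varepsilon$.

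For every $\mu$, the operator $\mathcal T$ is a $(1-\beta)$-contraction in span, and $\mathcal TQ$ is continuous in $\mu$. So $Q^*$ is continuous in $\mu$ modulo constants. For a full-support $\mu$ close enough to $\delta_{a_1}$, both instances lie in $\mathcal C(\mathsf H,W)$ and their solutions are more than $2\varepsilon$ apart.

The estimator must then distinguish the two instances with probability at least $3/4$. By Pinsker's inequality, the KL divergence between the two laws of the data is at least $1/2$. Only two rows of $p$ differ. By convexity of KL and the bound $\mathrm{KL}\le\chi^2$, each contributes at most $k\zeta^2/(1-k)\le\zeta^2/W$ per sweep. Therefore
$$T\ge\frac W{4\zeta^2}=\frac{\mathsf H^2W}{2304\,\varepsilon^2}.\qquad∎$$

### B.5 Proof of Theorem 3(ii)

By part (i), it suffices to prove $T\ge c\min\{\mathsf H^3/(\varepsilon\tau),\mathsf H^4/\varepsilon^2\}$. Let $\beta=1/\mathsf H$ and $z=\alpha\mathsf H$, and assume $\varepsilon\le\mathsf H/8$. Below, $c$ and $C$ denote positive universal constants.

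**The instance.** Let $p(\cdot|s,a)=(1-\beta)\delta_s+\beta\nu$. State $1$ has reward $0$, and all other states have reward $1$. Subtract $1$ from every reward, which does not affect span errors. Then $Q^*=\mathsf Hr$ for every $\nu$ and $\mu$.

For full-support $\nu$ and $\mu$, the hypothesis gives
$$\mathbb E\min\{\|Q_T-Q^*\|_{\rm sp},\mathsf H\}\le2\varepsilon .$$
The left side is a finite sum of continuous functions of $(\nu,\mu)$. The inequality therefore also holds for $\nu=\delta_0$, where $0$ is another state, and for $\mu$ uniform on two actions $a_1,a_2$. We work with this limiting instance. In it, $Q_t\le0$ and $Q_t(0,\cdot)=0$ for all $t$.

Let $X_t$ and $D_t$ be the half-sum and half-difference of $Q_t(1,a_1)$ and $Q_t(1,a_2)$. The value of state $1$ is
$$v_t=X_t+\phi(D_t),\qquad\phi(d)=\tau\log\cosh(d/\tau)\ge\frac{d^2}{2(\tau+|d|)} .$$
The inequality follows by integrating $\tanh x\ge x/(1+x)$. Note that $X_t\le v_t\le0$. Since $v_T+\mathsf H\le\min\{\|Q_T-Q^*\|_{\rm sp},\mathsf H\}$,
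$$\mathbb EX_T+\mathsf H\le\mathbb Ev_T+\mathsf H\le2\varepsilon.\tag{B.1}$$

With independent Bernoulli$(1-\beta)$ variables $I_t^1,I_t^2$, the recursion reads
$$X_{t+1}=(1-\alpha)X_t-\alpha+\alpha\tfrac{I_t^1+I_t^2}2v_t,\qquad D_{t+1}=(1-\alpha)D_t+\alpha\zeta_tv_t .$$
Here $\zeta_t=(I_t^1-I_t^2)/2$ is symmetric and independent of the past, with $\mathbb E\zeta_t^2\in[\beta/4,\beta/2]$ and $\mathbb E\zeta_t^4\le\beta/8$.

**Step 1: second moments.** The iterate $Q_{t+1}$ has the law of $t$ updates started from $Q_1=\alpha r\ge Q_0-\alpha\mathbf 1$. Each sampled update is monotone and commutes with constants, so $\mathbb Ev_{t+1}\ge\mathbb Ev_t-\alpha$. With (B.1), this gives
$$\mathbb Ev_t\le-\tfrac34\mathsf H+\alpha(T-t).$$
Taking $t=0$ shows that $\alpha T\ge3\mathsf H/4$.

Let $n=\lfloor\mathsf H/(4\alpha)\rfloor$. Then $T\ge2n$ and $1\le\mathsf H/8\le\alpha n\le\mathsf H/4$. For $T-2n\le t\le T$, the last display gives $\mathbb Ev_t^2\ge\mathsf H^2/16$. So for $T-n\le t\le T$,
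$$\mathbb ED_t^2\ge\alpha^2\,\frac\beta4\,\frac{\mathsf H^2}{16}\sum_{j<n}(1-\alpha)^{2j}\ge\frac z{256}.$$

**Step 2: fourth moments.** Since $|v_t|\le|X_t|$,
$$|X_{t+1}|\le\big(1-\alpha+\alpha\tfrac{I_t^1+I_t^2}2\big)|X_t|+\alpha .$$
The random factor lies in $[0,1]$, has mean $1-\alpha\beta$, and is independent of $X_t$. Its $L^4$ norm is at most $(1-\alpha\beta)^{1/4}\le1-\alpha\beta/4$. By induction, $\|v_t\|_{L^4}\le\|X_t\|_{L^4}\le4\mathsf H$.

Expanding $D_{t+1}^4$ and using Cauchy–Schwarz gives
$$\mathbb ED_{t+1}^4\le(1-\alpha)\mathbb ED_t^4+\alpha\Big(48z\sqrt{\mathbb ED_t^4}+32z^3\Big).$$
So $y=\max_{t\le T}\mathbb ED_t^4$ satisfies $y\le48z\sqrt y+32z^3$, and hence $y\le C(z^2+z^3)$.

**Step 3: accumulated bias.** By Cauchy–Schwarz,
$$(\mathbb ED_t^2)^2\le\mathbb E\Big[\frac{D_t^2}{\tau+|D_t|}\Big]\,\mathbb E\big[\tau D_t^2+|D_t|^3\big],\qquad\mathbb E|D_t|^3\le\sqrt{\mathbb ED_t^2\,\mathbb ED_t^4}.$$
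Thus, for $T-n\le t\le T$,
$$2\,\mathbb E\phi(D_t)\ge\frac{\mathbb ED_t^2}{\tau+\sqrt{\mathbb ED_t^4/\mathbb ED_t^2}}\ge\frac{cz}{\tau+\sqrt z+z}.$$

The mean of $X_t$ obeys
$$\mathbb EX_{t+1}+\mathsf H=(1-\alpha\beta)(\mathbb EX_t+\mathsf H)+\alpha(1-\beta)\,\mathbb E\phi(D_t).$$
When this is unrolled from $t=0$, every term is nonnegative. Keep the last $n$ terms, and use $(1-\alpha\beta)^n\ge3/4$ and $\alpha n\ge\mathsf H/8$. With (B.1), we obtain
$$z\le C\,\frac\varepsilon{\mathsf H}\,\big(\tau+\sqrt z+z\big).$$
When $\varepsilon/\mathsf H$ is below a small universal constant, the last term can be absorbed on the left. This leaves $z\le C\max\{\varepsilon\tau/\mathsf H,\ \varepsilon^2/\mathsf H^2\}$. Finally,
$$T\ge\frac{3\mathsf H}{4\alpha}=\frac{3\mathsf H^2}{4z}\ge c\min\Big\{\frac{\mathsf H^3}{\varepsilon\tau},\frac{\mathsf H^4}{\varepsilon^2}\Big\}.\qquad∎$$

## Appendix C. Proofs for Section 5

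### C.1 Proof of Proposition 1

Let $\pi=\pi_Q(\cdot|s)$, which has full support, and let $f(\pi')=\langle\pi',Q_s\rangle-\tau\Omega_s(\pi')$. Suppose that
$$f(\pi)-f(\pi')\ge\theta\,\mathrm{KL}(\pi'\|\pi)\qquad\text{for all }\pi'.\tag{C.1}$$
Then $V_{Q+u}(s)-V_Q(s)\le\max_{\pi'}\{\langle\pi',u_s\rangle-\theta\,\mathrm{KL}(\pi'\|\pi)\}$. By the Gibbs variational formula, this is (3).

*Amari divergences.* For index $\xi$, $\Omega_s(\pi')=\big(\sum_a\pi_a'^{\,\xi}\mu_a^{1-\xi}-1\big)/(\xi(\xi-1))$, with $\xi\in\{0,1\}$ defined by continuity. KL is the case $\xi=1$. For $\xi\le1$, the Hessian is diagonal with entries
$$\pi_a'^{\,\xi-2}\mu_a^{1-\xi}\ge\mu_{\min}^{1-\xi}/\pi'_a .$$
So the Bregman divergence of $\Omega_s$ dominates $\mu_{\min}^{1-\xi}\,\mathrm{KL}$. Since $\pi$ is an interior maximizer, $f(\pi)-f(\pi')$ equals $\tau$ times that divergence. This proves (C.1) at every $Q$.

*Floors.* The floored regularizer has value $\epsilon\langle\mu_s,Q_s\rangle+(1-\epsilon)V_Q(s)$ and greedy policy $\epsilon\mu_s+(1-\epsilon)\pi$, where $V_Q$ and $\pi$ belong to the base regularizer (Roger et al., 2026, Appendix G.5). Its increment is at most
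$$\epsilon\theta\log\langle\mu_s,e^{u_s/\theta}\rangle+(1-\epsilon)\theta\log\langle\pi,e^{u_s/\theta}\rangle .$$
Concavity of the logarithm gives (3).

*General regularizers.* Strong convexity gives $f(\pi)-f(\pi')\ge\frac{\tau\sigma}2\|\pi'-\pi\|_1^2$. On the ball of Definition 1, $\min_a\pi_a\ge\bar\gamma\mu_{\min}$. Since $\pi'-\pi$ sums to zero,
$$\mathrm{KL}(\pi'\|\pi)\le\frac{\|\pi'-\pi\|_2^2}{\bar\gamma\mu_{\min}}\le\frac{\|\pi'-\pi\|_1^2}{2\bar\gamma\mu_{\min}},$$
which proves (C.1). ∎

### C.2 Proof of Proposition 2

For divergence regularizers, Roger et al. (2026, Appendix G.3) prove that
$$\|Q^*\|_{\rm sp}\le\|r\|_{\rm sp}\Big(1+\frac m{\beta_m\min_s\nu(s)}\Big)$$
at every temperature. Also $|V_Q(s)-\max_aQ(s,a)|\le\tau\log(1/\mu_{\min})$. So every limit point of the centered $Q^*$, as $\tau\to0$, solves the unregularized equation. By uniqueness, $Q^*$ converges in span to that solution.

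Its greedy actions are unique, so $\pi^*$ converges to its greedy policy $\pi^0$, and $e_0$ has a positive limit. Since the chain of $\pi^0$ is unichain and aperiodic, $\operatorname{dob}(K_{\pi^0}^n)<1$ for some $n$. By continuity, $H_*=O(1)$, and hence $H=O(1/\tau)$.

For the last claim, give an action of $\mu$-probability at most $1/2$ the value $-R$, and give all other actions the value $0$. This shows $\gamma_\Omega(R)\le2e^{-R/\tau}$. Since $m\ge2$, we get $H_{\rm eff}\ge2/\bar\gamma\ge e^{2e_0/\tau}$. ∎
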